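# THE COLUMN-UPDATING METHOD IN A RANDOM BASIS AND ITS LIMIT IN HIGH DIMENSION

Claude

*Autonomous unpublished manuscript*

**Abstract** — *The Column-Updating method depends on the choice of an orthonormal basis of $\mathbb R^n$. We fix the problem and the initial data and draw this basis at random. For a Lipschitz mapping and a fixed number of nondegenerate iterations, the iterates of the undamped method then agree with those of Broyden's method up to $O((\log n)^{-1/2})$ in probability, and this order is exact. Near a regular solution with Lipschitz Jacobian, and with restarts every $q\le c\sqrt{\log n}/\log\log n$ iterations, the method converges superlinearly with probability tending to one, with a radius independent of $n$ and $q$. In the worst basis, for fixed $q\ge2$, the radius of the undamped method has order $n^{-1/2}$.*

**Key Words:** Quasi-Newton methods, nonlinear equations, random orthonormal bases.

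**Résumé** — *Dans une base orthonormale aléatoire de $\mathbb R^n$, pour une application lipschitzienne et un nombre fixé d'itérations non dégénérées, la méthode « column-updating » non amortie coïncide avec celle de Broyden à $O((\log n)^{-1/2})$ près, en probabilité. Sous les hypothèses locales usuelles et avec des redémarrages assez fréquents, elle converge superlinéairement avec grande probabilité, dans un rayon indépendant de la dimension.*

## 1. INTRODUCTION

The Column-Updating method (CUM) was proposed by Martínez [8] in 1984 as an inexpensive secant method for $F(x)=0$. Broyden's method [2] corrects the approximate Jacobian along the whole of the last step. CUM corrects a single column, the one where that step has its largest coordinate.

Gomes-Ruggiero and Martínez [4] sought to explain the performance of CUM on very large systems by studying it in Hilbert space. They damped the update, using a parameter $M$, and proved local superlinear convergence when the Jacobian is recomputed every $q$ iterations. Their implementation, however, is undamped, which corresponds to $M=\sqrt n$. For this value their proof gives a radius of order $n^{-q/2}$. Broyden's method has a radius that does not depend on the dimension (see [5, 11]). Yet in 17 of the 20 unrestarted tests of [4], the iteration counts of the two methods differ by at most one.

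The algorithm of [4] has an ingredient that appears neither in the hypotheses nor in the conclusion of its convergence theorem: an arbitrary orthonormal basis. We ask what CUM does in a *typical* basis when $n$ is large. The answer is that the undamped method becomes Broyden's method. With the problem and the initial data fixed before the basis is drawn, we prove the following results.

*a) The limit.* If $F$ is Lipschitz, then during a fixed number of nondegenerate iterations CUM stays within $O((\log n)^{-1/2})$, in probability, of Broyden's method with its update multiplied by
$$\omega=\min\{1,\;M\sqrt{2\log n/n}\}.\tag{1.1}$$
Thus the implemented method tends to Broyden's, whereas for fixed $M$ the effect of the updates vanishes. For the undamped method the order is exact.

*b) Local convergence.* Under the classical local assumptions, and for $q\le c\sqrt{\log n}/\log\log n$, CUM converges superlinearly with probability tending to one, with a radius independent of $n$, $q$ and $M$. Before the first restart, the undamped method satisfies a bound of the form $(C/\sqrt k)^k$, in which $C$ depends on the Hilbert-Schmidt norm of the initial Jacobian error.

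*c) The worst basis.* For fixed $q\ge 2$, the radius that the undamped method guarantees in every basis has exact order $n^{-1/2}$. In infinite dimension the damping of [4] cannot be removed.

Further results in fixed dimension are given in [9] and, for the inverse variant of CUM, in [7], where local convergence without restarts is proved for $n=2$. We know of no earlier dimension-free Euclidean radius for the undamped method, nor of a limit theorem relating its iterates to Broyden's.

The geometric reason for *a)* is the random form of Dvoretzky's theorem: on a random subspace of small dimension, the maximum norm is nearly proportional to the Euclidean norm (see [12, 13]). That theorem does not apply directly, because the subspace explored by a nonlinear iteration depends on the basis. We handle this dependence by a conditioning device known from the analysis of message-passing algorithms [1, 10]. We then obtain the exact order by counting the possible sequences of pivots. The deterministic estimates adapt the bounded deterioration technique of [3]. Explicit bounds of the form $(C/\sqrt k)^k$ for Broyden's method are given in [6].

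Section 2 describes the algorithms. Section 3 identifies the limit, and Section 4 treats local convergence. Section 5 contains two examples showing sharpness and a sparse example in the canonical basis. Section 6 discusses the scope of the results.

## 2. STATEMENT OF THE ALGORITHMS

Let $\Omega\subset\mathbb R^n$ be open and convex, let $F:\Omega\to\mathbb R^n$ be continuous, and let $q\in\{1,2,\dots,\infty\}$. When $q<\infty$ we assume that $J=F'$ exists and is continuous. We write $\|\cdot\|$ for the Euclidean and spectral norms, $\|\cdot\|_F$ for the Frobenius norm, and $\hat s=s/\|s\|$. The letter $C$ denotes absolute constants, which may change from line to line.

ALGORITHM 2.1: *Given $x^0\in\Omega$ and a matrix $B_0$, set for $k=0,1,2,\dots$*
$$s_k=-B_k^{-1}F(x^k),\qquad x^{k+1}=x^k+s_k,\qquad y_k=F(x^{k+1})-F(x^k),$$
*and choose an update vector $c_k$. If $q$ divides $k+1$, restart with $B_{k+1}=J(x^{k+1})$. Otherwise set*
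$$B_{k+1}=B_k+(y_k-B_ks_k)c_k^T=B_k+F(x^{k+1})c_k^T.\tag{2.1}$$

If $F(x^k)=0$, the sequence remains at $x^k$. Otherwise, the algorithm fails if $B_k$ is singular or $x^{k+1}\notin\Omega$.

Let $e_1,\dots,e_n$ be an orthonormal basis and $0<M\le\infty$. CUM, as formulated in [4], is the choice
$$j_k=\operatorname{Argmax}_j|\langle e_j,s_k\rangle|,\qquad \theta_k=\min\{1,M|\langle e_{j_k},\hat s_k\rangle|\},\qquad c_k=\frac{\theta_k\,e_{j_k}}{\langle e_{j_k},s_k\rangle}.\tag{2.2}$$
Ties go to the smallest index, and $j_k$ is called the *pivot*. If $M\ge\sqrt n$, then $\theta_k\equiv1$ and the method is *undamped*.

The *relaxed Broyden method* has the same $x^0$, $B_0$ and $q$. Its quantities carry a bar, and its update vectors are
$$\bar c_k=\omega\,\bar s_k/\|\bar s_k\|^2,\tag{2.3}$$
with $\omega$ given by (1.1). For $\omega=1$ this is Broyden's method.

A *random basis* consists of the rows of a Haar distributed orthogonal matrix $Q$. The data $F,x^0,B_0,q,M$ may depend on $n$, but not on $Q$.

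We close the section by showing that only a small part of each $c_k$ affects the iterates. Let $m\le k$ be the index of the last restart, with $m=0$ if there has been none. Put
$$g_k=B_m^{-1}F(x^k)$$
whenever this expression is defined. Let $V_d$ be the span of those among $g_0,\dots,g_{d-1}$ that are defined, and let $P_d$ be the orthogonal projection onto $V_d$.

LEMMA 2.1: *Each step $s_k$ belongs to $\operatorname{span}\{g_0,\dots,g_k\}$. If every $c_i$ is replaced by $P_dc_i$, then for $k<d$ neither the nonsingularity of $B_k$ nor the step $s_k$ is affected.*

*Proof:* By (2.1), $B_k=B_mT$, where $T=I+\sum_{i=m}^{k-1}g_{i+1}c_i^T$. All solutions of $Ts=0$ and of $Ts=-g_k$ lie in $\operatorname{span}\{g_m,\dots,g_k\}$, whatever the vectors $c_i$ are. On this span, $c_i$ and $P_dc_i$ define the same functional. The result follows by induction on $k$. □

## 3. THE HIGH-DIMENSIONAL LIMIT

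In a random basis, $e_{j_k}$ is almost orthogonal to $s_k$. The next theorem says that its projection onto $V_d$ is nevertheless almost parallel to $s_k$.

THEOREM 3.1: *There are absolute constants $C_0\ge1$ and $n_0$ with the following property. Let $n\ge n_0$, $d\ge1$, $t\ge1$, and suppose that*
$$A:=d\log(2d)+t\le\log n.$$
*Put $\alpha=C_0\sqrt{A/\log n}$ and apply CUM in a random basis. With probability at least $1-e^{-t}$, every nonzero step $s_k$ with $k<d$ satisfies*
$$P_dc_k=\theta_k\,\frac{\hat s_k+\zeta_k}{\|s_k\|},\qquad \zeta_k\perp s_k,\tag{3.1}$$
*where $\|\zeta_k\|\le\alpha$ and $|\theta_k-\omega|\le\alpha$.*

The proof rests on two lemmas. Construct orthonormal vectors $v_1,\dots,v_d$ by orthonormalizing $g_k$ against $v_1,\dots,v_k$ to obtain $v_{k+1}$. If $g_k$ is undefined or lies in their span, use instead the first canonical vector outside that span. Then $V_d\subset\operatorname{span}\{v_1,\dots,v_d\}$.

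Let $U$ be the $n\times d$ matrix with entries $\langle e_j,v_l\rangle$, and let $w_j\in\mathbb R^d$ be $\sqrt n$ times its $j$-th row. Let $z_k\in\mathbb R^d$ be the coordinate vector of $\hat s_k$ with respect to $v_1,\dots,v_d$. Then
$$\langle w_j,z_k\rangle=\sqrt n\,\langle e_j,\hat s_k\rangle,$$
so $j_k$ maximizes $|\langle w_j,z_k\rangle|$. If $s_k$ is zero or undefined, put $z_k=(1,0,\dots,0)$ and define $j_k$ by this maximization.

LEMMA 3.1: *$U$ is uniformly distributed among the $n\times d$ matrices with orthonormal columns. Moreover, $z_k=\varphi_k(w_{j_0},\dots,w_{j_{k-1}})$, where $\varphi_k$ is a deterministic Borel map from $(\mathbb R^d)^k$ to the unit sphere.*

*Proof:* Once $x^0,\dots,x^k$ are known, so are $g_0,\dots,g_k$ and $v_1,\dots,v_{k+1}$. By Lemma 2.1 and (2.2), the step $s_k$ is then determined by the numbers $\langle e_{j_i},v_l\rangle$ with $i<k$ and $l\le k+1$. This recursion can be run with arbitrary vectors in place of the pivot rows, with the default value of $z_k$ whenever an operation is undefined. It defines $\varphi_k$.

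The pivot $j_i$ is determined by $z_i$ and the first $i+1$ columns of $U$. Hence the same recursion shows that $v_{k+1}$ is a Borel function of the first $k$ columns $Qv_1,\dots,Qv_k$.

Complete $v_1,\dots,v_k$ to an orthogonal matrix $O_k$ by a fixed Borel rule. Since $O_1$ is deterministic, $QO_1$ is Haar distributed. Suppose that $QO_k$ is Haar distributed. We have $O_{k+1}=O_k\operatorname{diag}(I_k,R_k)$, where $R_k$ is orthogonal and is a function of the first $k$ columns of $QO_k$. Conditionally on these columns, the law of $QO_k$ is invariant under right multiplication by such a matrix. So $QO_{k+1}$ is Haar distributed. Finally, $U$ consists of the first $d$ columns of $QO_d$. □

LEMMA 3.2: *Under the conditions on $n,d,t$ in Theorem 3.1, with $n_0$ large enough, there is a number $\tau>0$ with $|\tau^2-2\log n|\le C\log\log n$ such that, with probability at least $1-e^{-t}$,*
$$|\langle w_{j_k},z_k\rangle|\ge\tau,\qquad\|w_{j_k}\|^2\le\tau^2+CA\qquad(0\le k<d).$$

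*Proof:* Let $\Psi(x)$ be the probability that a standard normal variable exceeds $x$ in absolute value. We use the relation $\Psi(x)\sim\sqrt{2/\pi}\,x^{-1}e^{-x^2/2}$ as $x\to\infty$. Put $\Lambda=C_1A$ and $R=C_2A$. The absolute constants $C_1,C_2\ge1$ are fixed at the end of the proof, and $n_0$ after them. Note that $d\le A\le\Lambda$.

Define $\tau$ by $n\Psi(\tau)=\Lambda$. Then $\tau^2=2\log n+O(\log\log n)$, and
$$\Psi(\tau')/\Psi(\tau)\to1\quad\text{uniformly for }\tau'=\tau(1+O(n^{-1/4})).\tag{3.2}$$

Call a list of indices $\sigma=(i_0,\dots,i_{k-1})$, with repetitions allowed, *admissible* if
$$|\langle w_{i_l},\varphi_l(w_{i_0},\dots,w_{i_{l-1}})\rangle|\ge\tau,\qquad\|w_{i_l}\|^2\le\tau^2+R\qquad(l<k).$$
This property involves only the rows named in $\sigma$. We must show that the list of pivots is admissible with the stated probability.

Fix a list $\sigma$ of length $k<d$. Condition on its rows, suppose that it is admissible, and let $z=\varphi_k(w_{i_0},\dots,w_{i_{k-1}})$. The remaining $N>n-d$ rows of $U$ form a matrix whose law is invariant under left orthogonal transformations. Its Gram matrix is
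$$S^2=I-\frac1n\sum w_iw_i^T,$$
where the sum is over the distinct indices in $\sigma$ and $S$ is the positive square root. This matrix therefore has the law of $U'S$, with $U'$ uniform among the $N\times d$ matrices with orthonormal columns. Also,
$$\|S\|\le1,\qquad \|Sz\|^2\ge1-d(\tau^2+R)/n\ge1-n^{-1/2}.\tag{3.3}$$

We first estimate a single remaining row $w=Sw'$. Here $w'/\sqrt n$ is a row of $U'$, so it consists of $d$ coordinates of a uniform unit vector in $\mathbb R^N$. The density of $w'$ is
$$\frac{\Gamma(N/2)}{(\pi n)^{d/2}\,\Gamma((N-d)/2)}\Big(1-\frac{\|x\|^2}{n}\Big)_+^{(N-d-2)/2}\le(2\pi)^{-d/2}e^{-\kappa\|x\|^2/2},$$
where $\kappa=1-(2d+2)/n$. This is at most twice the density of $\gamma/\sqrt\kappa$, with $\gamma$ standard normal in $\mathbb R^d$. Put $\tau_1=\sqrt\kappa\,\tau$. By (3.2) and (3.3),
$$\mathbb P\big(|\langle w,z\rangle|\ge\tau\big)\le2\Psi(\tau_1)\le3\Lambda/n.\tag{3.4}$$
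Similarly, Markov's inequality gives
$$\begin{aligned}\mathbb P\big(|\langle w,z\rangle|\ge\tau,\ \|w\|^2>\tau^2+R\big)&\le2e^{-(\tau_1^2+\kappa R)/4}\,\mathbb E\big[e^{\|\gamma\|^2/4};\,|\gamma_1|\ge\tau_1\big]\\&=2e^{-(\tau_1^2+\kappa R)/4}\,2^{d/2}\,\Psi(\tau_1/\sqrt2)\\&\le C\,2^{d/2}e^{-R/5}\Lambda/n.\end{aligned}\tag{3.5}$$

Next we consider the remaining rows together. The numbers $\langle w_j,z\rangle$, $j\notin\sigma$, are distributed as the coordinates of $\sqrt n\,\|Sz\|\,\gamma'/\|\gamma'\|$, with $\gamma'$ standard normal in $\mathbb R^N$. By Gaussian concentration, $\|\gamma'\|\le\sqrt n+n^{1/4}$ except with probability at most $e^{-\sqrt n/2}$. With $\tau_2=\tau(1+n^{-1/4})/\|Sz\|$, we obtain from (3.2) that
$$\mathbb P\Big(\max_{j\notin\sigma}|\langle w_j,z\rangle|<\tau\Big)\le e^{-\sqrt n/2}+(1-\Psi(\tau_2))^N\le2e^{-\Lambda/2}.\tag{3.6}$$

We now count lists. By (3.4), the conditional expected number of admissible extensions of $\sigma$ by one index is at most $d+3\Lambda\le4\Lambda$. So the expected number of admissible lists of length $k$ is at most $(4\Lambda)^k$.

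Suppose that $(j_0,\dots,j_{d-1})$ is not admissible, and let $\sigma$ be its longest admissible initial segment. If the next pivot violates the first inequality, the event in (3.6) occurs for $\sigma$. If it violates only the second, it does not belong to $\sigma$, and the event in (3.5) occurs for one of the remaining rows. Summing over all lists, we bound the probability of failure by
$$d\,(4\Lambda)^d\big(2e^{-\Lambda/2}+C\,2^{d/2}\Lambda e^{-R/5}\big).\tag{3.7}$$
We have $d\le e^A$ and
$$d\log(4\Lambda)=d\log(2d)+d\log(A/d)+d\log(2C_1)\le(2+\log(2C_1))A.$$
Choosing first $C_1$ and then $C_2$ large makes (3.7) at most $e^{-A}\le e^{-t}$. □

*Proof of Theorem 3.1:* Since $s_k\in V_d$, we can write $P_de_{j_k}=\langle e_{j_k},\hat s_k\rangle(\hat s_k+\zeta_k)$ with $\zeta_k\perp s_k$. This gives (3.1). Moreover, $n\|P_de_{j_k}\|^2\le\|w_{j_k}\|^2$. On the event of Lemma 3.2 it follows that
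$$\|\zeta_k\|^2\le CA/\tau^2\le CA/\log n.$$
On the same event, $|\langle e_{j_k},\hat s_k\rangle|=\lambda\sqrt{2\log n/n}$, where
$$|\lambda-1|\le|\lambda^2-1|\le C\,\frac{\log\log n+A}{\log n}\le C\sqrt{A/\log n}.$$
For every $a>0$ we have $|\min\{1,a\lambda\}-\min\{1,a\}|\le|\lambda-1|$. This gives the bound on $|\theta_k-\omega|$. □

To compare the iterates we use the identity
$$\Big\|\frac{s}{\|s\|^2}-\frac{\bar s}{\|\bar s\|^2}\Big\|=\frac{\|s-\bar s\|}{\|s\|\,\|\bar s\|}.$$
It shows that an update vector satisfying
$$\big\|\,\|s_k\|c_k-\omega\hat s_k\big\|\le\eta\tag{3.8}$$
also satisfies
$$\|c_k-\bar c_k\|\le\frac1{\|s_k\|}\Big(\eta+\frac{\|s_k-\bar s_k\|}{\|\bar s_k\|}\Big).\tag{3.9}$$
On the event of Theorem 3.1, the vectors $P_dc_k$ satisfy (3.8) with $\eta=2\alpha$.

The following consequence requires neither differentiability nor proximity to a solution.

THEOREM 3.2: *Let $q=\infty$, $d\ge1$ and $G\ge1$. Suppose that the relaxed Broyden method generates $\bar x^0,\dots,\bar x^d$ and that, with $\rho=\|\bar s_0\|>0$,*
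$$\|F(x^0)\|\le G\rho,\qquad\|\bar B_k^{-1}\|\le G,\qquad\rho/G\le\|\bar s_k\|\le G\rho\qquad(k<d).$$
*Suppose also that $F$ is $G$-Lipschitz and that $\Omega$ contains the balls of radius $\rho/G$ about these iterates. There is $K=K(d,G)$ such that, if $n\ge n_0$ and $1\le t\le(\log n)/K$, then with probability at least $1-e^{-t}$ CUM in a random basis generates $x^0,\dots,x^d$, and*
$$\max_{k\le d}\|x^k-\bar x^k\|\le K\rho\sqrt{t/\log n}.$$

*Proof:* Replacing $F(x)$ by $F(\rho x)/\rho$, we may take $\rho=1$. We work on the event of Theorem 3.1 and, by Lemma 2.1, replace $c_k$ by $P_dc_k$. Implied constants depend only on $d$ and $G$. By taking $K$ large we make $\alpha$ as small as needed.

We show by induction that $\|x^k-\bar x^k\|+\|B_k-\bar B_k\|=O(\alpha)$. This is clear for $k=0$. If it holds for some $k<d$, then $\|B_k^{-1}\|\le2G$, and
$$B_k(s_k-\bar s_k)=F(\bar x^k)-F(x^k)-(B_k-\bar B_k)\bar s_k.\tag{3.10}$$
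Hence $\|s_k-\bar s_k\|=O(\alpha)$. It follows that $\|x^{k+1}-\bar x^{k+1}\|=O(\alpha)$, that $x^{k+1}\in\Omega$, and that $\|s_k\|\ge1/(2G)$. By (3.9), $\|c_k-\bar c_k\|=O(\alpha)$. Finally, $\|F(x^{k+1})\|=O(1)$ by the Lipschitz condition, and
$$B_{k+1}-\bar B_{k+1}=B_k-\bar B_k+F(x^{k+1})(c_k-\bar c_k)^T+\big(F(x^{k+1})-F(\bar x^{k+1})\big)\bar c_k^T.\tag{3.11}$$
This completes the induction. Since $\alpha=O(\sqrt{t/\log n})$, the theorem follows. □

*Remark:* If $M\ge\sqrt{n/(2\log n)}$, the comparison method is exactly Broyden's. During the first $d$ iterations, a test $\|F(x^k)\|\le\mathrm{TOL}$ then gives the same answer for both methods, unless one of Broyden's residual norms is within $GK\rho\sqrt{t/\log n}$ of TOL.

If $M\le\sqrt n/\log n$, then $\omega\le\sqrt{2/\log n}$. The theorems of this section and the next then remain true with $\omega$ replaced by $0$, after a change of constants. So for fixed $M$ the limit is the modified Newton method, which keeps its matrix frozen between restarts.

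## 4. LOCAL CONVERGENCE RESULTS

### Assumptions on $F$

Let $F$ be continuously differentiable and $F(x^*)=0$. We suppose that:

*a)* $J(x^*)$ is nonsingular.

*b)* $\|J(x^*)^{-1}(J(x)-J(z))\|\le L\|x-z\|$ for all $x,z\in\Omega$.

*c)* $\Omega$ contains the closed ball with center $x^*$ and radius $\|x^0-x^*\|$.

Write
$$r_k=\|x^k-x^*\|,\qquad E_k=J(x^*)^{-1}B_k-I,\qquad h=\max\{Lr_0,\|E_0\|\}.$$
If $B_0=J(x^0)$, then $h=Lr_0$.

THEOREM 4.1: *There are absolute constants $c_*,C,n_1>0$ with the following property. Suppose that a)-c) hold and that*
$$h\le\frac1{20},\qquad n\ge n_1,\qquad 1\le q\le\frac{c_*\sqrt{\log n}}{\log\log n}.$$
*Apply CUM in a random basis, with any $M$.*

i) *With probability at least $1-n^{-c_*/q}$, the sequence is well defined, $r_{k+1}\le10h\,r_k$ for all $k$, and $x^k$ converges to $x^*$ Q-superlinearly or in finitely many steps.*

ii) *On the same event, if the method is undamped, then*
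$$r_k\le\Big(\frac{11(\|E_0\|_F+2h)}{\sqrt k}\Big)^kr_0\qquad(1\le k\le q).\tag{4.1}$$

iii) *If $1\le t\le c_*(\log n)/q$, then with probability at least $1-2e^{-t}$,*
$$\|x^k-\bar x^k\|\le\sqrt{t/\log n}\;(Ch)^k\,r_0\qquad\text{for all }k.$$

We prepare the proof with three deterministic lemmas. Multiplying $F$ and $B_0$ by $J(x^*)^{-1}$ does not change the iterates, so we take $J(x^*)=I$.

By *b)*, $\|F(x)-(x-x^*)\|\le L\|x-x^*\|^2/2$. Hence, if $\|E_k\|<1$,
$$r_{k+1}\le\frac{\|E_k\|+Lr_k/2}{1-\|E_k\|}\,r_k.\tag{4.2}$$
If $r_{k+1}\le r_k$, then $\|y_k-s_k\|\le Lr_k\|s_k\|$. Between restarts,
$$E_{k+1}=E_k(I-s_kc_k^T)+(y_k-s_k)c_k^T.\tag{4.3}$$
We call the $q$ steps from one restart to the next a *cycle*.

LEMMA 4.1: *Let $h\le1/20$ and $q<\infty$. Suppose that the update vectors in Algorithm 2.1 have the form $c_k=\theta_k(\hat s_k+\zeta_k)/\|s_k\|$, with $0\le\theta_k\le1$, $\zeta_k\perp s_k$ and $\|\zeta_k\|^2\le1/q$. Then the first cycle is well defined, and*
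$$\|E_k\|\le6h,\qquad r_{k+1}\le10h\,r_k\qquad(k<q).\tag{4.4}$$
*If $\theta_k\equiv1$, then (4.1) also holds.*

*Proof:* Put $\beta=(1+1/q)^{1/2}$, so that $\beta^2\le2$ and $\beta^q\le2$. Let $T_k=I-\hat s_k(\hat s_k+\zeta_k)^T$, and let $x^\perp$ denote the component of $x$ orthogonal to $s_k$. Then $T_kx=x^\perp-\langle\zeta_k,x^\perp\rangle\hat s_k$, so $\|T_k\|\le\beta$. The matrix $I-s_kc_k^T$ is a convex combination of $I$ and $T_k$.

As long as the errors are at least halved at each step, (4.3) therefore gives
$$\|E_{k+1}\|\le\beta(\|E_k\|+2^{-k}h),\tag{4.5}$$
and hence $\|E_k\|\le6h$. By (4.2), $r_{k+1}\le(6.5h/0.7)\,r_k\le10h\,r_k\le r_k/2$. This proves (4.4) by induction.

Now let $\theta_k\equiv1$. Since (4.1) is trivial once the solution is reached, we consider only nonzero steps. For this argument define $E_q$ by (4.3). Inequality (4.5) holds in the Frobenius norm as well, so
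$$\|E_k\|_F\le f:=2(\|E_0\|_F+2h)\qquad(k\le q).$$
For any vector $a$,
$$\begin{aligned}\|T_k^Ta\|^2=\|a^\perp-\langle a,\hat s_k\rangle\zeta_k\|^2&\le\Big(1+\frac2q\Big)\|a^\perp\|^2+\Big(\frac1q+\frac12\Big)\langle a,\hat s_k\rangle^2\\&\le\Big(1+\frac2q\Big)\|a\|^2-\frac12\langle a,\hat s_k\rangle^2.\end{aligned}$$
Apply this to the rows of $E_k$, and put $p_k=\|E_k\hat s_k\|$. By (4.3),
$$\|E_{k+1}\|_F^2\le\|E_k\|_F^2+\frac{2f^2}q-\frac{p_k^2}2+4f\,2^{-k}h+2\cdot4^{-k}h^2.$$
Summing, and using $\|E_0\|_F\le f/2$ and $h\le f/4$, we obtain $\sum_{k<q}p_k^2\le9f^2$.

Since $F(x^{k+1})=y_k-s_k-E_ks_k$,
$$\tfrac{79}{80}\,r_{k+1}\le\|F(x^{k+1})\|\le(p_k+2^{-k}h)\,\tfrac32\,r_k.$$
Consequently
$$\Big(\sum_{k<q}(r_{k+1}/r_k)^2\Big)^{1/2}\le\tfrac85\,(3f+f/3)\le11(\|E_0\|_F+2h).$$
The inequality between the geometric and quadratic means gives (4.1). □

LEMMA 4.2: *Let $H=2^q\sqrt n\,h\le1/4$. In every orthonormal basis and for every $M$, the first cycle of CUM is well defined, and $r_{k+1}\le2Hr_k$ for $k<q$.*

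*Proof:* Put $|x|=\max_j|\langle e_j,x\rangle|$ and $\|E\|_*=\max_{|x|=1}\|Ex\|$. Then $\|E\|\le\|E\|_*\le\sqrt n\,\|E\|$. By (2.2), $|\langle c_k,x\rangle|\le|x|/|s_k|$. As long as the errors decrease, (4.3) gives
$$\|E_{k+1}\|_*\le2\|E_k\|_*+\sqrt n\,h.$$
Thus $\|E_k\|\le(2^{k+1}-1)\sqrt n\,h\le H$ for $k<q$. By (4.2), $r_{k+1}\le2Hr_k\le r_k/2$, which completes the induction. □

LEMMA 4.3: *Let $h\le1/20$ and $q<\infty$. Suppose that, for $k<d$, the update vectors have the form required in Lemma 4.1 and satisfy (3.8). Then*
$$\|x^k-\bar x^k\|\le\eta\,(Ch)^kr_0\qquad(k\le d).$$

*Proof:* Applying Lemma 4.1 cycle by cycle, we see that both sequences satisfy (4.4) for all $k<d$. Put $\delta_k=\|x^k-\bar x^k\|$. Once either sequence reaches $x^*$, we have $\delta_{k+1}\le10h\,\delta_k$. So it suffices to treat the indices with $r_k,\bar r_k>0$.

Put $u_k=h\delta_k+\|B_k-\bar B_k\|\,\bar r_k$. We have
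$$\|B_k(x^k-\bar x^k)-F(x^k)+F(\bar x^k)\|\le7h\,\delta_k,\qquad \bar r_k/2\le\|\bar s_k\|\le3\bar r_k/2.$$
Hence (3.10) gives
$$\delta_{k+1}\le Cu_k.\tag{4.6}$$

Suppose that there is no restart at $k+1$. From (3.9), (3.11) and $\|F(x^{k+1})\|\le7h\|s_k\|$, we obtain
$$\|B_{k+1}-\bar B_{k+1}\|\,\bar r_k\le u_k+7h\eta\,\bar r_k+14h(\delta_k+\delta_{k+1})+2(1+h)\delta_{k+1}\le C(u_k+h\eta\,\bar r_k).$$
If there is a restart, then $\|B_{k+1}-\bar B_{k+1}\|\,\bar r_{k+1}\le L\delta_{k+1}\bar r_{k+1}\le h\delta_{k+1}$. Since $\bar r_{k+1}\le10h\,\bar r_k$, in both cases
$$u_{k+1}\le Ch\big(u_k+h\eta\,(10h)^kr_0\big).$$
As $u_0=0$, induction gives $u_k\le h\eta\,(C'h)^kr_0$ with $C'=\max\{2C,10\}$. The result follows from (4.6). □

*Proof of Theorem 4.1:* We use randomness during the first $\nu=\lceil\log_2\log_2n\rceil$ cycles. After these, the error is small enough for Lemma 4.2.

Take $c_*=1/(4C_0^2)$, $d=\nu q$ and $t_0=c_*(\log n)/q$. For large $n$ we have $t_0\ge1$ and
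$$d\log(2d)\le3q(\log\log n)^2\le3c_*^2(\log n)/q.$$
So Theorem 3.1 applies with $t=t_0$ and $\alpha^2\le1/q$. Let $\mathcal G$ be its event, which has probability at least $1-n^{-c_*/q}$.

On $\mathcal G$, the vectors $P_dc_k$ have the form required in Lemma 4.1. By that lemma and Lemma 2.1, applied one step at a time, the first $\nu$ cycles of CUM are well defined and satisfy $r_{k+1}\le10h\,r_k$. Assertion ii) follows as well.

Let $h_i$ be the value of $h$ at the start of cycle $i$. Thus $h_0=h$, and $h_i=Lr_{iq}$ for $i\ge1$. Lemma 4.1 gives $10h_{i+1}\le(10h_i)^{q+1}$ for $i<\nu$. Since $10h\le1/2$ and $(q+1)^\nu\ge\log_2n$, we get $h_\nu\le2h/n$. For large $n$ this implies
$$2^q\sqrt n\,h_\nu\le h.$$
Lemma 4.2 now applies to every cycle $i\ge\nu$. It bounds the error ratios in that cycle by $2^{q+1}\sqrt n\,h_i$, which is at most $2h$ and tends to zero as $i\to\infty$. This proves i).

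For iii), apply Theorem 3.1 also with the parameters $(k,t+k)$ in place of $(d,t)$, for each $k=1,\dots,\nu$. These events and $\mathcal G$ hold together with probability at least $1-2e^{-t}$.

Fix $k\le\nu$. Since $V_k\subset V_d$, the vectors $P_kc_i$, $i<k$, have the form required in Lemma 4.1. They satisfy (3.8) with $\eta\le C\,2^k\sqrt{t/\log n}$. Lemmas 2.1 and 4.3 give the desired bound at index $k$. For $k>\nu$ we have $2^{k-1}\ge\log_2n$, and therefore
$$\|x^k-\bar x^k\|\le2(10h)^kr_0\le(20h)^kr_0/\log_2n.$$
This proves iii). □

## 5. EXAMPLES

All three examples concern the undamped method.

### Example 1 (The order $(\log n)^{-1/2}$ is exact)

Let $q\ge2$, and write $g_1=as_0+b\|s_0\|u$, where $u$ is a unit vector orthogonal to $s_0$. These quantities do not depend on the basis.

PROPOSITION 5.1: *If $a\ne-1$, then in a random basis, almost surely,*
$$x^2-\bar x^2=-\frac{b\,\xi_n}{1+a+b\,\xi_n}\,\bar s_1.$$
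*The law of $\xi_n$ depends only on $n$, and $\sqrt{2\log n}\;\xi_n$ converges in law to a standard normal variable.*

*Proof:* By (2.1), $s_1=-g_1/(1+\langle c_0,g_1\rangle)$ and $\bar s_1=-g_1/(1+a)$. The formula follows with
$$\xi_n=\langle e_{j_0},u\rangle/\mu,\qquad\mu=\langle e_{j_0},\hat s_0\rangle.$$
Given $Q\hat s_0$, the vector $Qu$ is uniform on the unit sphere of $(Q\hat s_0)^\perp$. Hence $\langle e_{j_0},u\rangle=\sqrt{1-\mu^2}\,\chi$, where $\chi$ is independent of $\mu$ and is distributed as one coordinate of a uniform unit vector in $\mathbb R^{n-1}$. The variable $\sqrt n\,\chi$ is symmetric and asymptotically standard normal. By Lemma 3.2, $n\mu^2/(2\log n)\to1$ in probability. □

For instance, take $F(x)=(x_1,\,x_2+x_1/20,\,x_3,\dots,x_n)$, $B_0=I$ and $x^0=(1,0,\dots,0)$. Then $a>0$, $b\neq0$ and $\|\bar s_1\|>0$ do not depend on $n$. So the power of $\log n$ in Theorem 3.2 and in Theorem 4.1 iii) cannot be improved.

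### Example 2 (The worst basis)

Given an orthonormal basis, let $F(x)=x+\frac12\|x\|^2e_1$. Then $x^*=0$, $J(x)=I+e_1x^T$ and $L=1$.

PROPOSITION 5.2: *If $n\ge101$ and $q\ge2$, there is $x^0$ with $\|x^0\|=5/\sqrt{n-1}$ such that, for $B_0=J(x^0)$, the matrix $B_1$ is singular and $F(x^1)\ne0$.*

*Proof:* Let $r=5/\sqrt{n-1}\le1/2$. Let $x^0$ have norm $r$ and coordinates $(a,b,\dots,b)$ in the given basis, with $a,b\ge0$. A direct computation gives $x^1=\lambda e_1$ and $g_1=\gamma e_1$, where
$$\lambda=\frac{r^2}{2(1+a)},\qquad\gamma=\frac{\lambda+\lambda^2/2}{1+a}.$$
The function $a-\lambda-\gamma$ is negative at $a=0$ and positive at $a=2r^2\le r$. Choose $a$ to be a zero between these values. Then $s_0$ has coordinates $-(\gamma,b,\dots,b)$, and
$$\gamma\ge\frac{r^2}{2(1+a)^2}>\frac{r^2}5=\frac r{\sqrt{n-1}}\ge b.$$
Thus $j_0=1$, and $\det(B_0^{-1}B_1)=1+\langle c_0,g_1\rangle=0$. Also $F(x^1)\ne0$, because $\gamma>0$. □

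Lemma 4.2, applied to successive cycles, gives superlinear convergence in every basis when $B_0=J(x^0)$ and $Lr_0\le2^{-q-2}/\sqrt n$. For fixed $q\ge2$, the worst-case radius therefore has exact order $n^{-1/2}$.

The same formula for $F$ defines a single quadratic mapping of $\ell^2$. For this mapping the undamped method breaks down from points arbitrarily close to the solution. Hence Theorem 3.1 of [4] would be false without damping.

### Example 3 (Sparse systems in the canonical basis)

The randomness may also come from the data. Let $Z$ be the cyclic shift of $\mathbb R^n$, and consider the periodic band system
$$F(x)=\sum_{|i|\le p}a_iZ^ix-b,$$
where $b$ is a standard normal vector. Use the canonical basis, with $x^0=0$, $B_0$ a nonzero multiple of $I$, and $q=\infty$.

PROPOSITION 5.3: *For fixed $p$ and $d$, the vectors $\zeta_k$, $k<d$, defined by (3.1) tend to zero in probability as $n\to\infty$.*

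*Proof:* Let $W$ be the matrix whose $D=2dp+1$ columns are $Z^ib$, $|i|\le dp$. By Lemma 2.1 and induction, its range contains $V_d$. Each row $W_j$ is standard normal in $\mathbb R^D$, and we can select $\lfloor n/D\rfloor$ mutually independent rows. Also $W^TW/n\to I$ in probability.

Fix $0<\varepsilon<1/3$ and a finite $\varepsilon$-net of the unit sphere of $\mathbb R^D$. With probability tending to one,
$$\max_j\|W_j\|\le(1+\varepsilon)\sqrt{2\log n},\qquad\max_j|\langle W_j,z\rangle|\ge(1-\varepsilon)\sqrt{2\log n}$$
for all $z$ in the net. The first estimate is a union bound, and the second uses the independent rows. Together they imply the second estimate for every unit vector $z$, with $1-3\varepsilon$ in place of $1-\varepsilon$.

The matrix $W(W^TW)^{-1/2}$ has orthonormal columns. Since $\varepsilon$ is arbitrary, its rows $u_j$ satisfy
$$\frac{\max_j\|u_j\|}{\min_{\|z\|=1}\max_j|\langle u_j,z\rangle|}\to1$$
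in probability. As in the proof of Theorem 3.1, this ratio bounds $(1+\|\zeta_k\|^2)^{1/2}$. □

The proof of Theorem 3.2 then shows that, on the event that its hypotheses hold with a fixed $G$, the first $d$ iterates of CUM and of Broyden's method differ by $o(\rho)$ in probability.

## 6. CONCLUSIONS

The column update and Broyden's update are very different matrices. In a typical basis of a large space, however, they act almost identically on the subspace that the first iterations visit. For the undamped method this yields Broyden's iterates in the limit, a radius independent of the dimension, and a Hilbert-Schmidt superlinear bound before the first restart. The method with fixed $M$ has a different limit, in which the updates have no effect. The transition between the two occurs when $M$ has order $\sqrt{n/\log n}$.

These results are asymptotic, and the limit is approached slowly: the scale $(2\log n)^{-1/2}$ of Proposition 5.1 is about $0.22$ for $n=20\,000$. We have not optimized the constants, and Theorem 4.1 requires very large $n$. The test problems of [4] use the canonical basis and are not covered by our theorems. We have thus exhibited a mechanism that produces equal iteration counts, without proving that it is the one at work in those tests. We make no claim about convergence of the whole sequence without restarts, and we do not know the largest restart interval for which Theorem 4.1 remains true.
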